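\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\tilde b}
\DeclareMathOperator{\erfi}{erfi}

\title{Optimal Discounted Regret without Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andoni and Panigrahy determined which time-discounted payoffs can be
guaranteed when predicting a binary sequence, and deduced that the optimal
regret for window size $n$ is $C\sqrt n+O(1)$, with $C\approx0.924$. Their
proof approximates the recurrence of the game by a differential inequality.

We give a shorter proof that solves the recurrence exactly, using an integral
from the theory of autoregressive processes. The solution yields both the
betting strategy and a matching greedy adversary, and there are no
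discretization errors to track from round to round. The converse holds for
arbitrary algorithms and needs no differentiability of the payoff function.
\end{abstract}

\section{Introduction}

A player watches bits $b_1,b_2,\ldots\in\{\pm1\}$ arrive. Before seeing $b_t$,
she places a bet $\bt_t\in[-1,1]$, and she then earns $b_t\bt_t$. An
\emph{algorithm} is any rule for choosing the bet from the earlier bits. (A
randomized rule can be replaced by its expected bet.) Old rounds are discounted
by the factor $\rho=1-1/n$, where $n>1$ is the \emph{window size}. The
\emph{height} $x_t$ of the sequence and the \emph{payoff} $A_t$ of the
algorithm are given by
\[
x_t=\rho x_{t-1}+b_t,\qquad A_t=\rho A_{t-1}+b_t\bt_t,\qquad x_0=A_0=0 .
\]
Both stay in $(-n,n)$, and the height changes by less than $2$ per round.

The two experts who always bet $+1$ and always bet $-1$ earn $x_t$ and $-x_t$,
so the regret to the better one is $|x_t|-A_t$. How small can this regret be
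kept? More generally, what payoff can be guaranteed as a function of the
height? Andoni and Panigrahy~\cite{AP} answered both questions. The purpose of
this paper is to prove their theorem more simply.

\subsection{Statement of Results}

A function $f$ is \emph{feasible} (in the steady state) if some algorithm has
$A_t\ge f(x_t)$ for all sequences and all $t\ge1$. Its \emph{regret} $R(f)$ is
the supremum of $|x|-f(x)$ over the attainable heights $x$. With
$\erfi(x)=\frac2{\sqrt\pi}\int_0^xe^{u^2}du$, let
\[
H(x)=x\erfi(x)-e^{x^2}/\sqrt\pi,\qquad F_{c_1,c_2}(x)=c_1H(x)+c_2x .
\]
The function $H$ is even and convex, and $H'=\erfi$. For a function $F$ on an
interval, write
\begin{equation}\label{eq:cap}
\hat F(x)=\inf_y\,\bigl(F(y)+|x-y|\bigr).
\end{equation}
Call $(c_1,c_2)$ \emph{admissible} if $c_1>0$, or if $c_1=0$ and
$|c_2|\le1$.\footnote{This restriction is implicit in \cite{AP}. Capping the
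slope when $c_1<0$ gives a curve that is positive at $0$, whereas the first bit
can always force $A_1\le0$. When $c_1=0$ and $|c_2|>1$, capping the slope does
not determine a function.} For such a pair and $F=F_{c_1,c_2}$, the infimum is
attained at the point of $\{|F'|\le1\}$ nearest to $x$. So $\hat F$ is $F$ with
its slope capped at $\pm1$, which is the definition used in \cite{AP}.

\begin{theorem}[Main; {\cite[Theorem 1.2]{AP}}]\label{thm:main}
In the prediction game with discount factor $\rho=1-1/n$:
\begin{enumerate}
\item[(a)] For each admissible $(c_1,c_2)$ there is a constant $K$ such that
$f$ is feasible whenever
\[
f(x)\le\sqrt n\,\hat F_{c_1,c_2}(x/\sqrt n)-K\qquad\text{for all }x\in[-n,n].
\]
\item[(b)] Conversely, if $g$ is piecewise continuous\footnote{That is, its
discontinuities are isolated, and it is left- or right-continuous at each of
them. Some convention at the break points is necessary, since they need not be
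attainable heights. In \cite{AP}, the pieces are assumed to be analytic or
three times differentiable.} and $\sqrt n\,g(x/\sqrt n)$ is feasible for
arbitrarily large $n$, then $g\le\hat F_{c_1,c_2}$ for some admissible
$(c_1,c_2)$.
\item[(c)] The optimal regret over all feasible $f$ is $C\sqrt n+O(1)$, where
\[
C=\min_{\alpha>1}\frac{\alpha}{\sqrt\pi\,\erfi(\sqrt{\ln\alpha})}.
\]
\end{enumerate}
\end{theorem}

The strategy in (a) is time-independent: its bet depends only on the current
height. In (b) and (c), the algorithm may use the entire history.

\paragraph{The approach.}
The game is governed by the recurrence
\begin{equation}\label{eq:rec}
\frac{\Phi(\rho x+1)+\Phi(\rho x-1)}2=\rho\,\Phi(x).
\end{equation}
The proof in \cite{AP} relaxes it to an inequality, a step that appeared to be
necessary (see Remark~\ref{rem:exact}). That proof averages over time shifts to
make the strategy time-independent, and Taylor-expands the unknown payoff
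function to get a differential inequality. It then proves a comparison
principle for Hermite's equation, and returns to discrete time by bounding the
Taylor errors.

We need none of these steps, because \eqref{eq:rec} has an explicit convex
solution $H_n$ on $(-n,n)$. The player can guarantee the capped version of any
curve $cH_n(x)+px$ with $c\ge0$. Against any algorithm, a greedy adversary can
visit all heights while holding the payoff down to one such curve, both up to
an additive $2$. The only remaining estimate is that $H_n$, rescaled, tends to
$H$. The adversary also supplies the $O(1)$ term in the lower bound of (c),
which a limit argument alone does not provide: for large $n$, the optimal
regret lies between $C\sqrt n-7$ and $C\sqrt n+O(1/\sqrt n)$.

\subsection{Related Work}

Cover~\cite{Cover} characterized the feasible payoffs for a fixed stopping
time. Betting the discrete derivative of a potential goes back to his work.
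Kapralov and Panigrahy~\cite{KP} designed strategies based on the discounted
height using differential equations. Zhang and Ramdas~\cite{ZR} recently
obtained additively sharp trade-offs for a fixed stopping time by Stein's
method.

The closest later work concerns undiscounted payoffs with an unknown stopping
time. Harvey, Liaw, Perkins and Randhawa~\cite{HLPR} used the potential $H$ to
find the optimal anytime regret for two experts; their constant $\gamma$ is
$\sqrt2\,C$. Their lower bound relies on optional stopping and on results of
Breiman and of Greenwood and Perkins about square-root boundaries. Zhang,
Cutkosky and Paschalidis~\cite{ZCP} used the same potential for unbounded bets,
with a converse for general algorithms that is tight up to logarithmic factors.
We know of no earlier proof of Theorem~\ref{thm:main} besides that in
\cite{AP}.

The integral defining $H_n$ comes from the martingales of Novikov~\cite{Nov} and
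of Novikov and Kordzakhia~\cite{NK} for autoregressive sequences. Up to a
constant factor, it is the function $W_v$ of \cite[Proposition 3]{NK},
symmetrized and taken at the endpoint $v=-1$, and we verify \eqref{eq:rec} by
their change of variable. Formula \eqref{eq:cap} is the classical Lipschitz
envelope. Adversaries that play greedily against a potential are also standard
(see, e.g., \cite{ZCP}); ours divides by the height, in the spirit of Doob's
$h$-transform. What we add is the use of the exact solution in this game, and
the way Lemma~\ref{lem:adv} fits it to a given algorithm. The proofs below do
not rely on any cited result.

\section{Time-Independent Prediction Algorithms}

We first solve the recurrence and find the limit of the solution. We then prove
the converse, the forward direction, and the regret bound, in that order. For
$|x|<n$, define
\[
H_n(x)=\frac2\pi\int_0^\infty\left(\frac{\cosh\lambda x}{Z(\lambda)}-1\right)
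\frac{d\lambda}{\lambda^2},
\qquad\text{where}\qquad Z(\lambda)=\prod_{k\ge0}\cosh(\rho^k\lambda).
\]
The integral converges at $0$ because $\ln Z(\lambda)=O(\lambda^2)$. It
converges at infinity because the first $k$ factors give
$Z(\lambda)\ge2^{-k}e^{\lambda n(1-\rho^k)}$, and $n(1-\rho^k)>|x|$ for large
$k$. From the formula, $H_n$ is even and convex, and $H_n(0)<0$.

\begin{lemma}\label{lem:exact}
Every function $\Phi(x)=cH_n(x)+px$ satisfies \eqref{eq:rec} on $(-n,n)$.
\end{lemma}

\begin{proof}
This is clear for $px$. Since $Z(\lambda)=Z(\rho\lambda)\cosh\lambda$, we have
\[
\frac{\cosh\lambda(\rho x+1)+\cosh\lambda(\rho x-1)}{2Z(\lambda)}
=\frac{\cosh\rho\lambda x}{Z(\rho\lambda)} .
\]
Subtract $1$ and integrate against $d\lambda/\lambda^2$. The substitution
$\mu=\rho\lambda$ produces the factor $\rho$.
\end{proof}

\begin{lemma}\label{lem:limit}
For fixed $M$ and $n\to\infty$, we have $H_n(\sqrt n\,x)/\sqrt n=H(x)+O(1/n)$
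uniformly in $|x|\le M$.
\end{lemma}

\begin{proof}
First,
\begin{equation}\label{eq:gauss}
H(x)=\frac2\pi\int_0^\infty\bigl(e^{-\lambda^2/4}\cosh\lambda x-1\bigr)
\frac{d\lambda}{\lambda^2},
\end{equation}
because both sides are even, equal $-1/\sqrt\pi$ at $0$, and have second
derivative $2e^{x^2}/\sqrt\pi$. The function $H_n(\sqrt n\,x)/\sqrt n$ is the
same integral with $\lambda^2/4$ replaced by
$L(\lambda)=\ln Z(\lambda/\sqrt n)\ge0$. Summing
$|\ln\cosh u-u^2/2|\le u^4/12$ over $u=\rho^k\lambda/\sqrt n$, and using
$\sum_k\rho^{2k}=n^2/(2n-1)$ and $\sum_k\rho^{4k}\le n$, we get
$|L(\lambda)-\lambda^2/4|\le(\lambda^2+\lambda^4)/n$. So the two functions
differ by at most
\[
\frac1n\int_0^\infty(1+\lambda^2)\,
e^{M\lambda-\min\{L(\lambda),\,\lambda^2/4\}}\,d\lambda .
\]
By convexity, $L(\lambda)/\lambda$ is nondecreasing, and at $\lambda=4M+8$ it
tends to $M+2$. For large $n$, the minimum is therefore at least $(M+1)\lambda$
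for all $\lambda\ge4M+8$, and the integral is bounded independently of $n$.
\end{proof}

In particular, $H_n(2)<0$ for large $n$. The next lemma is the heart of the
proof. We choose a curve that supports the algorithm's payoffs from below on
the small interval $[-2,2]$. Once the adversary pushes the payoff under this
curve, the height cannot return to the interval, and it can be driven outward.

\begin{lemma}\label{lem:adv}
Suppose that $n>2$ and $H_n(2)<0$. For every algorithm there is a function
$\Phi(x)=cH_n(x)+px$, with $c>0$, such that the following holds. For each
$z\in(-n,n)$, some finite sequence has height $x$ and payoff $A$ satisfying
\[
|x-z|\le2\qquad\text{and}\qquad A\le\Phi(x)+2 .
\]
\end{lemma}

\begin{proof}
Define the \emph{surplus} of a sequence as $D=A-\Phi(x)-1$. We choose $c$ and
$p$ so that
\begin{equation}\label{eq:fit}
\inf_{0\le x\le2}D\;=\;\inf_{-2\le x\le0}D\;=\;0,
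\end{equation}
where the infima range over all finite sequences, including the empty one, with
height in the given interval. On $[-2,2]$ we have $H_n(0)\le H_n\le H_n(2)<0$.
So \eqref{eq:fit} says that $c=c_+(p)=c_-(p)$, where
\[
c_\pm(p)=\sup_{0\le\pm x\le2}\frac{1+px-A}{|H_n(x)|}.
\]
Both functions are finite and Lipschitz in $p$, and the empty sequence shows
that they are positive. The function $c_+$ is nondecreasing, and it tends to
infinity as $p\to\infty$ because height $1$ is attained. Likewise, $c_-$ is
nonincreasing and tends to infinity as $p\to-\infty$. Hence they cross, which
gives \eqref{eq:fit} with $c>0$.

Whatever the bet, the payoffs of the two one-bit extensions of a sequence
average to $\rho A$. By Lemma~\ref{lem:exact}, their surpluses $D_\pm$ and
heights $x_\pm$ satisfy
\begin{equation}\label{eq:drift}
\frac{D_++D_-}2=\rho D-\frac1n,\qquad\frac{x_++x_-}2=\rho x .
\end{equation}

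By symmetry, assume $z\ge0$. By \eqref{eq:fit}, we can start from a sequence
with $0\le x\le2$ and $D<1/n$. By \eqref{eq:drift}, one of its extensions has
negative surplus. The height of that extension is at least $-1$, so by
\eqref{eq:fit} it exceeds $2$.

From any sequence with $D<0$ and $x>2$, \emph{move to the extension with the
smaller ratio of surplus to height}. Both heights $x_\pm$ are positive, since
$\rho>1/2$. So the new ratio is at most
\[
\frac{D_++D_-}{x_++x_-}=\frac Dx-\frac1{n\rho x}\le\frac Dx-\frac1{n^2}.
\]
The surplus thus stays negative, and by \eqref{eq:fit} the height stays above
$2$. Repeating this move drives $D/x$ to $-\infty$. But $D/x$ is bounded as
long as $2<x\le z$, so the height eventually exceeds $z$. It started in $[0,2]$
and moves in steps shorter than $2$, so at some time it is within $2$ of $z$.
Throughout the path $D<1$, that is, $A<\Phi(x)+2$.
\end{proof}

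\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For each large $n$ in the hypothesis, apply Lemma~\ref{lem:adv} to an algorithm
that guarantees $\sqrt n\,g(x/\sqrt n)$, obtaining coefficients $c_n>0$ and
$p_n$. Fix $a>0$ such that $H(a)<0$ and $g$ is continuous at $\pm a$. Take
$z=\pm a\sqrt n$, with the sign chosen so that $p_nz\le0$. Feasibility and
Lemma~\ref{lem:limit} give
\[
\min\{g(a),g(-a)\}\le c_n\bigl(H(a)+o(1)\bigr)-|p_n|\bigl(a-o(1)\bigr)+o(1).
\]
Hence $(c_n,p_n)$ is bounded. Pass to a subsequence on which it converges to
some $(c,p)$, and let $F=F_{c,p}$.

Fix $y\in\R$ and a continuity point $w\ne0$ of $g$. Lemmas~\ref{lem:limit}
and~\ref{lem:adv} give a sequence with height within $2$ of $y\sqrt n$ and
payoff $A\le\sqrt n\,(F(y)+o(1))$. Append copies of the bit that points toward
$w\sqrt n$, until the height is within $2$ of $w\sqrt n$. Each bit moves the
height by $1+O(1/\sqrt n)$, so this takes $k=\sqrt n\,(|w-y|+o(1))$ rounds.
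Since the bets are bounded and $\rho^k\to1$, the final payoff is at most
\[
\rho^kA+k\le\sqrt n\,\bigl(F(y)+|w-y|+o(1)\bigr).
\]
By feasibility, $g(w)\le F(y)+|w-y|$. Taking the infimum over $y$ gives
$g(w)\le\hat F(w)$. In particular $\hat F(w)>-\infty$, so $(c,p)$ is
admissible. Since $\hat F$ is continuous, the inequality extends to all $w$ by
one-sided limits.
\end{proof}

We turn to the forward direction. Here the point is that capping turns a
solution of \eqref{eq:rec} into a feasible function at no cost.

\begin{lemma}\label{lem:bet}
Let $\Phi(x)=cH_n(x)+px$ on $(-n,n)$, with $c\ge0$. Then $\hat\Phi$ is
feasible, and is guaranteed by betting
$\bt(x)=\frac12\bigl(\hat\Phi(\rho x+1)-\hat\Phi(\rho x-1)\bigr)$ at height
$x$.
\end{lemma}

\begin{proof}
Since $\Phi$ is bounded below, $\hat\Phi$ is finite and $1$-Lipschitz, so
$|\bt(x)|\le1$. For every $y\in(-n,n)$, definition \eqref{eq:cap} gives
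$\hat\Phi(\rho x\pm1)\le\Phi(\rho y\pm1)+\rho|x-y|$. Average over the two
signs, apply Lemma~\ref{lem:exact}, and take the infimum over $y$ to get
\[
\tfrac12\bigl(\hat\Phi(\rho x+1)+\hat\Phi(\rho x-1)\bigr)\le\rho\,\hat\Phi(x).
\]
Equivalently, $\hat\Phi(\rho x+b)\le\rho\,\hat\Phi(x)+b\,\bt(x)$ for $b=\pm1$.
As $\hat\Phi(0)\le\Phi(0)\le0$, induction on $t$ gives $A_t\ge\hat\Phi(x_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $c_1=0$, always bet $c_2$. Otherwise let $F=F_{c_1,c_2}$,
$\Phi(x)=c_1H_n(x)+c_2x$, and $F_n(y)=\Phi(\sqrt n\,y)/\sqrt n$. Fix $M>1$ such
that $F(\pm M)-F(\pm(M-1))\ge2$ for both signs. By Lemma~\ref{lem:limit},
$F_n=F+O(1/n)$ on $[-M,M]$. For large $n$, convexity then shows that both $F$
and $F_n$ grow at rate at least $1$ as $y$ moves away from $[-M,M]$. So for
both functions the infimum in \eqref{eq:cap} can be restricted to $|y|\le M$.
Consequently, uniformly in $x$,
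\[
\hat\Phi(x)=\sqrt n\,\hat F_n(x/\sqrt n)
=\sqrt n\,\hat F(x/\sqrt n)+O(1/\sqrt n),
\]
and Lemma~\ref{lem:bet} applies. For bounded $n$ it suffices to bet $0$, since
$\sqrt n\,\hat F(x/\sqrt n)\le|x|\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The tangent to $H$ at $a>0$ meets the horizontal axis at
\[
a-\frac{H(a)}{H'(a)}=\frac{e^{a^2}}{\sqrt\pi\,\erfi(a)} .
\]
By convexity, this is at least the positive root of $H$, with equality when $a$
is that root. Setting $\alpha=e^{a^2}$ shows that $C$ is the positive root of
$H$.

For the upper bound, take $F=H/\erfi(C)$. Its tangents at $\pm C$ give
$F(y)\ge|y|-C$, and hence $\hat F(x)\ge|x|-C$. The strategy from part (a)
therefore has regret at most $C\sqrt n+O(1/\sqrt n)$.

For the lower bound, Lemma~\ref{lem:limit} gives
$H_n(C\sqrt n-1)\to-H'(C)<0$. So for large $n$ we have $H_n(x)<0$ whenever
$|x|\le C\sqrt n-1$. Given a feasible $f$, apply Lemma~\ref{lem:adv} to its
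algorithm, and take $z=\pm(C\sqrt n-3)$ with $pz\le0$. The resulting height $x$
has the sign of $z$, and $C\sqrt n-5\le|x|\le C\sqrt n-1$. Thus $\Phi(x)\le0$
and $f(x)\le A\le2$, which gives $R(f)\ge C\sqrt n-7$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. We end with two remarks on
the exact solution.

\begin{remark}\label{rem:exact}
\upshape
It is stated in \cite[Remark 2.8]{AP} that every analytic solution of
\eqref{eq:rec} is linear. The argument there needs a bounded second derivative,
as holds for functions analytic on the closed interval $[-n,n]$. It does not
apply to $H_n$: since $Z(\lambda)\le\cosh n\lambda$, the second derivative
$H_n''(x)=\frac2\pi\int_0^\infty\cosh(\lambda x)\,d\lambda/Z(\lambda)$ tends to
infinity as $|x|\to n$. This does no harm, because the heights $\pm n$ are
never attained.
\end{remark}

\begin{remark}
\upshape
The player need not evaluate $H_n$. Let $m=2/(1-\rho^2)=n+O(1)$, and replace
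$Z(\lambda)$ by $e^{m\lambda^2/4}$. By \eqref{eq:gauss}, this turns $H_n(x)$
into $\sqrt m\,H(x/\sqrt m)$. Since $\cosh\lambda\le e^{\lambda^2/2}$, the
proof of Lemma~\ref{lem:exact} now gives \eqref{eq:rec} with ``$\le$'' on all
of $\R$, which suffices for Lemma~\ref{lem:bet}. So for every admissible pair,
the closed-form curve $\sqrt m\,\hat F_{c_1,c_2}(x/\sqrt m)$ is feasible with
no error term.
\end{remark}

\end{document}
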